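\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Random matrices at arbitrary $\beta$ with even potential and increasing $xV'(x)$:\\
the sharp confinement threshold for universal smoothed correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ensembles of $n$ levels with logarithmic repulsion of any strength $\beta>0$ are considered. The confinement potential $V$ is even and continuous, and $xV'(x)$ is nondecreasing and unbounded for $x>0$. Nothing else is assumed about its smoothness or growth. We prove that the variances of all Lipschitz linear statistics on the scale of the band converge to their universal Br\'ezin--Zee values if and only if $xV'(x)$ minus its mean over $(0,x)$ tends to infinity. In that case the statistics are asymptotically Gaussian. The same criterion holds for the hard-edge model with potential $V(\sqrt x)$. It is met by the Freud and Erd\H os potentials and by $|x|^\alpha$ for all $\alpha>0$. It is met by $\ln^p(1+x^2)$ exactly when $p>2$.
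\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of an invariant random matrix form a gas of charges on a line, with joint density
\begin{equation}
Z_n^{-1}\prod_{i=1}^n|x_i|^\gamma\,
\exp\Big\{-\beta\Big[\sum_iV(x_i)-\sum_{i<j}\ln|x_i-x_j|\Big]\Big\}.
\label{jpd}
\end{equation}
The values $\beta=1,2,4$ correspond to orthogonal, unitary and symplectic symmetry. We allow any fixed $\beta>0$ and $\gamma>-1$. The main case is $\gamma=0$, and the prefactor is included for the sake of the hard-edge models.

The mean density of levels depends on $V$ in detail. The smoothed connected correlator of the density is expected to depend on $V$ only through the band $(-a_n,a_n)$ that the levels occupy \cite{AJM,BZ,Bee}:
\begin{equation}
\nu_c(x,y)=-\frac1{\beta\pi^2}\,
\frac{a_n^2-xy}{(x-y)^2\sqrt{a_n^2-x^2}\sqrt{a_n^2-y^2}},\qquad x\ne y .
\label{bz}
\end{equation}
Rigorous work on this law has followed two routes.

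The first route uses orthogonal polynomials at $\beta=2$. Freilikher, Kanzieper and Yurkevich \cite{FKY} derived Eq.~(\ref{bz}), its hard-edge version and the local sine law for Freud and Erd\H os potentials. These grow at least like $|x|^{1+\delta}$ and obey conditions on three derivatives. Polynomial asymptotics are known for wider classes \cite{LMS,LLbook}, including $|x|^\alpha$ with any $\alpha>0$ \cite{KM}, and the local law was extended in Ref.~\cite{LL08}. Breuer and Duits \cite{BD} showed that convergence of the recurrence coefficients gives Gaussian fluctuations with covariance (\ref{bz}).

The second route, opened by Johansson \cite{Joh}, uses loop equations and applies to every $\beta$. It has been developed for potentials $nV$ with $V$ analytic \cite{Shch,BG} or several times differentiable \cite{BLS,LLW}, and for $|x|^\alpha$ with $\alpha\ge2$ \cite{DMP}. In these works the number of levels in each part of the band is of order $n$. For very soft confinement this fails, because nearly all levels crowd near the origin. For potentials growing like $\ln^2|x|$ the local statistics are known to deviate from the Wigner--Dyson form \cite{MCIN,CWK}.

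Here we determine, for every $\beta>0$, exactly when Eq.~(\ref{bz}) holds among even continuous potentials with $q(x)=xV'(x)$ nondecreasing and unbounded on $x>0$. The condition is
\begin{equation}
q(x)-\frac1x\int_0^xq(s)\,ds\longrightarrow\infty\qquad(x\to\infty).
\label{crit}
\end{equation}
This extends the global universality theorem of Ref.~\cite{FKY} in three ways. Unitary symmetry is not required. No second derivative is required, so $V'$ may have dense jumps or a singular continuous part. The growth condition becomes necessary and sufficient. We do not treat the local statistics. Nor do our theorems contain the results cited above, several of which allow other shapes of $V$ and give corrections to the mean or rates of convergence.

We follow Johansson in computing the response of the mean density to a bounded change of the potential. Three further tools replace smoothness. Positive association \cite{KR} bounds the response. Weighted Lagrange polynomials, which Ameur \cite{Ameur} used for planar Coulomb gases, control the density on all scales above the level spacing. An entropy argument of Mermin--Wagner type \cite{FP} prevents the levels from locking onto the irregularities of $V$.

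Section~\ref{s2} defines the potentials, states the main theorem and describes the mean-field density. The three tools occupy Sections~\ref{s3}, \ref{s4} and \ref{s5}. Section~\ref{s6} proves universality, and Section~\ref{s7} proves that condition (\ref{crit}) is necessary. The hard edge is treated in Section~\ref{s8}. Section~\ref{s9} is a summary, and an auxiliary polynomial is constructed in the Appendix.

\section{Admissible confinement potentials and their mean-field density}
\label{s2}

\subsection{The class of potentials and the main theorem}

We call $V$ \emph{admissible} if it is even and continuous on $\R$, it is locally absolutely continuous on $(0,\infty)$, and $q(x)=xV'(x)$ is nondecreasing and unbounded there. We take $q$ left-continuous on $(0,\infty)$. Continuity of $V$ forces $q(0+)=0$, so that
\[
V(x)-V(0)=\int_0^\infty\ln^+(|x|/s)\,dq(s).
\]
Put
\begin{equation}
\mu(r)=\frac2\pi\int_0^r\frac{q(x)\,dx}{\sqrt{r^2-x^2}}
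=\frac2\pi\int_{(0,r)}\arccos\frac sr\,dq(s).
\end{equation}
The Mhaskar--Rakhmanov--Saff number $a_t$, $t>0$, is the unique root of $\mu(a_t)=t$. The large parameter of the problem is
\begin{equation}
N_n=\frac12\int_0^n\Big(\frac{a_t}{a_n}\Big)^2dt .
\label{Nn}
\end{equation}
It measures the number of levels of magnitude comparable to $a_n$, and it can be far smaller than $n$.

For a function with $f(\cos\theta)=\sum_{k\ge0}c_k\cos k\theta$ let
\begin{equation}
\sigma^2(f)=\frac1{2\beta}\sum_{k\ge1}kc_k^2 .
\label{sigma}
\end{equation}
This is the Chebyshev form of $-\frac12\iint(f(x)-f(y))^2\nu_c(x,y)\,dx\,dy$, with $\nu_c$ given by Eq.~(\ref{bz}) at $a_n=1$. Write $F_n(f)=\sum_if(x_i/a_n)$.

\begin{theorem}\label{main}
Fix $\beta>0$ and $\gamma>-1$ in the ensemble (\ref{jpd}) on $\R$.

(a) Let $V$ be admissible, possibly depending on $n$, and suppose that $N_n\to\infty$. Let $f$ be real, locally absolutely continuous and of at most polynomial growth, with $f'\in L^2_{\rm loc}$. Then $\Var F_n(f)\to\sigma^2(f)$, and $F_n(f)-\E F_n(f)$ converges in law to a centered Gaussian variable of variance $\sigma^2(f)$.

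(b) For an admissible $V$ independent of $n$ the following are equivalent:
(i) $\Var F_n(f)\to\sigma^2(f)$ for every Lipschitz $f$;
(ii) $a_{n+1}/a_n\to1$;
(iii) $N_n\to\infty$;
(iv) condition (\ref{crit}).
\end{theorem}

The expression in (\ref{crit}) equals $x^{-1}\int_{(0,x)}s\,dq(s)$, so the condition holds whenever $xq'(x)\to\infty$. In both classes of Ref.~\cite{FKY} the ratio $xq'/q=1+xV''/V'$ is bounded below by a positive constant. Both classes are therefore covered, and so is $|x|^\alpha$ for every $\alpha>0$. For $V=\ln^p(1+x^2)$ with $p>1$ we have $xq'\sim4p(p-1)\ln^{p-2}(1+x^2)$, and the condition reads $p>2$. Part (a) also covers $nV$ for every admissible $V$, since $N_n$ is then proportional to $n$.

\subsection{The mean-field density}

Let $\omega_r(x)=1/(\pi\sqrt{r^2-x^2})$ on $(-r,r)$. Its logarithmic potential on $\R$ is $\ln(r/2)+g_r(x)$, where $g_r(x)=\operatorname{arccosh}(|x|/r)$ for $|x|>r$ and $g_r=0$ otherwise. We have
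\begin{equation}
\int_0^\infty g_r(x)\,d\mu(r)=V(x)-V(0).
\label{rep}
\end{equation}
By linearity it suffices to check this for $q=1_{(s,\infty)}$. Both sides then vanish for $|x|\le s$, and for $x>s$ the derivative of the left side is
\[
\frac2\pi\int_s^x\frac{s\,dr}{r\sqrt{(r^2-s^2)(x^2-r^2)}}=\frac1x .
\]
We shall also use
\begin{equation}
\tau(r)=\frac12\int_0^rs^2d\mu(s)=\frac1\pi\int_{(0,r)}s\sqrt{r^2-s^2}\,dq(s).
\label{tau}
\end{equation}
Note that $N_n=\tau(a_n)/a_n^2$ and that $\tau(r)/r$ is nondecreasing.

Until the end of Section~\ref{s6} we measure $x$ in units of $a_n$, keep the letters $V,q,\mu,\tau$ for the rescaled functions, and write $N=N_n$. The band is $E=[-1,1]$. By the \emph{bulk} we mean the interior of $E$ with the origin removed. As in Ref.~\cite{BR}, the mean-field measure is a superposition of arcsine laws:
\[
d\nu=\Big(\int_0^1\omega_r(x)\,d\mu(r)\Big)dx,\qquad
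U(z)=\int\ln|z-s|\,d\nu(s),\qquad w(x)=x^2\frac{d\nu}{dx}.
\]

\begin{lemma}\label{mf}
The measure $\nu$ is carried by $E$ and has mass $n$, and $U$ is continuous. After a constant is added to $V$, the following hold with constants independent of $V$ and $n$.

(a) $V=U+R$, where $R\ge0$, $R=0$ on $E$, and $R(x)\ge c_\delta N\ln(2+|x|)$ for $|x|\ge1+\delta$.

(b) $\|w\|_{L^{3/2}}\le CN$ and $|\int x\,d\nu|\le CN$.

(c) On each compact subset of the bulk, $w\ge cN$, $|q-n|\le CN$ and $x\,dq\ge0$.
\end{lemma}

\begin{proof}
Equation (\ref{rep}) shows that $\int_0^1|\ln r|\,d\mu<\infty$. It also shows that $U$ is continuous on $\R$, hence on $\mathbb C$ by the continuity principle \cite{ST}, and that $V=U+R+{\rm const}$ with $R=\int_1^\infty g_r\,d\mu(r)$. Monotonicity of $\tau(r)/r$ gives
\begin{equation}
\tau(r)\le Nr\quad(r\le1),\qquad
d\mu(r)=2r^{-2}d\tau(r)\ge2Nr^{-2}dr\quad(r\ge1).
\label{mono}
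\end{equation}
Since $g_r(x)\ge\ln(|x|/r)$, we get $R(x)\ge2N(\ln|x|-1+1/|x|)$ for $|x|\ge1$. This proves (a).

Next, $w(x)=\int_0^12x^2r^{-2}\omega_r(x)\,d\tau(r)$, and the integrand has $L^{3/2}(dx)$ norm $Cr^{-1/3}$. By (\ref{mono}), $\|w\|_{3/2}\le CN$ and $w(x)\ge(2/\pi)Nx^2(1-|x|)$. The first moment of $\nu$ vanishes by symmetry.

Finally, for $0<x<1$,
\[
q(x)-n=\int_{(0,1)}\Big(1_{s<x}-\frac2\pi\arccos s\Big)dq(s).
\]
For $x$ in a compact subset of $(0,1)$ the integrand is $O(s\sqrt{1-s^2})$. Equation (\ref{tau}) then gives $|q-n|\le CN$. The sign of $x\,dq$ follows from admissibility.
\end{proof}

The proof of Theorem~\ref{main}(a) uses only Lemma~\ref{mf} and $N\to\infty$. We write it so that it applies equally to levels on $(0,\infty)$ with $E=[0,1]$.

\subsection{The density on small scales}

Fix a compact subset $B$ of the bulk containing $1/2$. Fix a smooth $\chi$, with $0\le\chi\le1$, that has compact support in the bulk and equals $1$ near $B$. Let $\cB=\{z=t+iy:t\in B,\ 0<y\le1\}$. Constants may depend on $\beta,\gamma,B,\chi$ and on fixed test functions, but not on $n$, $V$ or $z$. We write
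\[
P_z(x)=\frac{y}{\pi|x-z|^2},\qquad P_z[\phi]=\int P_z\phi\,dx,\qquad
\Delta\phi(x,s)=\frac{\phi(x)-\phi(s)}{x-s},
\]
with $\Delta\phi(x,x)=\phi'(x)$. Define
\[
m(z)=\int\frac{\chi w\,dx}{x-z},\qquad\rho(z)=\frac{\im m(z)}\pi,\qquad
v(x)={\cal P}\!\!\int\frac{\chi(s)w(s)\,ds}{x-s},
\]
where ${\cal P}$ denotes the principal value, and
\[
\kappa_z(x)=\frac{x^2y^2}{|x-z|^2},\qquad M(z)=\int\kappa_z\,d\nu=\pi yP_z[w].
\]
Thus $M(z)$ is a smoothed mean-field count of the levels within distance $y$ of $t$. Note that $\kappa_z\le|z|^2\le2$ for $z\in\cB$.

\begin{lemma}\label{loc}
The function $v$ vanishes at infinity and has total variation at most $CN$. For $z=t+iy\in\cB$ and $y\le y'\le1$,
\begin{gather}
\rho(z)\ge cN,\qquad M(z)=\pi y\rho(z)(1+O(y))\ge\pi y\rho(z),\qquad
P_z[w^{3/2}]^{2/3}\le CM(z)/y,\label{l1}\\
\rho(t+iy')\le C\rho(z),\qquad
\int_{[t-y,t+y]}\chi x\,dq\le\frac{C\rho(z)}{\ln(2/y)},\label{l2}\\
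\int_\R|m'(s+iy)|^2ds\le\frac{CN^2}y,\qquad
\int_\R|m''(s+iy)|\,ds\le\frac{CN}y.\label{l3}
\end{gather}
\end{lemma}

\begin{proof}
Almost everywhere in the bulk, $V'(x)={\cal P}\!\int d\nu(s)/(x-s)$. Hence
\[
v(x)=\chi(x)\Big(x(q(x)-n)-\int s\,d\nu\Big)-\int\Delta\chi(x,s)w(s)\,ds .
\]
By Lemma~\ref{mf}, $|v|\le CN/(1+|x|)$ and $dv=\chi x\,dq+O(N(1+x^2)^{-1})\,dx$. The first term is a positive measure of mass $O(N)$.

We have $\re m(z)=-P_z[v]$ and $m'(z)=(i/\pi)\int dv(s)/(s-z)$. Minkowski's inequality gives (\ref{l3}). The bound $\rho\ge cN$ follows from Lemma~\ref{mf}(c), and the formula for $M$ follows from $0\le P_z[(1-\chi)w]\le CNy$. Integration by parts gives
\[
\pi^2\rho(z)=-\int\ln|s-z|\,dv(s)=\int\ln\frac3{|s-z|}\,\chi(s)s\,dq(s)+O(N).
\]
The last integrand is positive and decreases with $y$, which proves (\ref{l2}).

Finally, $m^2$ is in the Hardy class $H^1$, so its real part is a Poisson integral. This gives $\pi^2P_z[(\chi w)^2]\le\pi^2\rho^2+P_z[v^2]\le C\rho^2$. Also $P_z[((1-\chi)w)^{3/2}]\le CN^{3/2}$. The last bound in (\ref{l1}) follows.
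\end{proof}

\section{Interlacing and boundedness of the response}
\label{s3}

In this section the levels lie in an interval $I$. The factor $|x|^\gamma e^{-\beta V(x)}$ may be replaced by any one-level weight that is positive almost everywhere and has finite moments. Let $\cN(t)=\#\{i:x_i>t\}$ for $t\in I$. We write $\cN\preceq\cN'$ if every bounded nondecreasing functional has mean at $\cN$ no larger than at $\cN'$.

We use the continuous FKG inequality \cite{KR}: if a density $p$ on $\R^n$ satisfies $p(x\vee x')p(x\wedge x')\ge p(x)p(x')$, then nondecreasing functions have nonnegative covariance. The density of the ordered levels has this property, because each factor $(x_j-x_i)_+^\beta$ is a log-concave function of a difference. In particular, multiplying the weight by a nondecreasing function raises $\cN$ in the order $\preceq$.

Let $\E^f$ denote the mean after the weight is multiplied by $e^{f}$. The \emph{response} to $f$ is
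\begin{equation}
h(t)=\E^f\cN(t)-\E\cN(t),
\label{h}
\end{equation}
extended by zero outside $I$.

\begin{lemma}\label{inter}
(a) The counting functions of the ensembles with $n$ and $n+1$ levels and the same weight satisfy $\cN_{n+1}-1\preceq\cN_n\preceq\cN_{n+1}$. This remains true if the weight of the $n$-level ensemble alone is multiplied by $|x-b|^\beta$, where $b$ is real and not interior to $I$.

(b) If $I$ is bounded, then $|h|\le1+|I|\Lip(f)/\beta$.

(c) If $I$ is bounded, then $\Var\sum_if(x_i)\le\beta^{-1}e^\beta|I|\int_If'^2dx$.
\end{lemma}

\begin{proof}
(a) Let $b_-\le\inf I$ and $b_+\ge\sup I$, and let $\cN_n^\pm$ correspond to the factors $|x-b_\pm|^\beta$. Then $\cN^+_n\preceq\cN_n\preceq\cN^-_n$.

Condition the larger ensemble on its lowest level $x_0$. The other levels acquire the factor $(x-x_0)_+^\beta$. This factor is nondecreasing, and so is its ratio to $(x-b_-)^\beta$. Hence $\cN_n\preceq\cN_{n+1}$ and $\cN_n^-\preceq\cN_{n+1}$. Conditioning on the highest level gives in the same way $\cN_{n+1}\preceq\cN_n+1$ and $\cN_{n+1}\preceq\cN_n^++1$. If $I$ is unbounded on one side, the statements involving the corresponding $b_\pm$ are simply omitted.

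(b) Let $I=[b_-,b_+]$ and suppose first that $\Lip(f)\le\beta/|I|$. Then $\beta\ln(x-b_-)-f$ is nondecreasing and $\beta\ln(b_+-x)-f$ is nonincreasing. So the perturbed counting function lies between $\cN_n^+$ and $\cN_n^-$. By (a), both terms in (\ref{h}) lie in $[\E\cN_{n+1}(t)-1,\E\cN_{n+1}(t)]$, and $|h|\le1$. A general $f$ is added in $\lceil|I|\Lip(f)/\beta\rceil$ equal steps.

(c) Let $T=\sum x_i-\E\sum x_i$ and $\lambda=\beta/|I|$. For $|s|\le\lambda$ the response to $sx$ is at most $1$ in modulus. Thus $|\frac d{ds}\ln\E e^{sT}|\le|I|$, and $\E e^{\pm\lambda T}\le e^\beta$. It follows that $|\Cov(\cN(t),e^{\pm\lambda T})|\le e^\beta$. Since $\sinh u-u$ is nondecreasing, the FKG inequality gives $\lambda\Cov(\cN(t),T)\le e^\beta$.

The symmetric kernel $\Cov(\cN(s),\cN(t))$ is therefore nonnegative, and its integral over $s$ is at most $e^\beta/\lambda$. The variance in question is its quadratic form at $f'$, so Schur's test applies.
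\end{proof}

\section{Density of levels and one-point Green's function}
\label{s4}

From now on $I$ is the part of the domain of the levels that lies in $[-2,2]$. The \emph{truncated} ensemble is (\ref{jpd}) conditioned on all levels lying in $I$. The results of this section hold for the full ensemble, and also for the truncated ensemble perturbed by a fixed polynomial $f$. Put
\[
X=\sum_i\delta_{x_i},\qquad\xi=X-\nu,\qquad
S(z)=\int\frac{d\xi(x)}{x-z},\qquad Y(z)=\int\kappa_z\,dX .
\]
Since $x^2/(x-z)=x+z+z^2/(x-z)$ and $\xi$ has mass zero,
\begin{equation}
Y(z)-M(z)=y\im\big(z^2S(z)\big).
\label{YM}
\end{equation}

\begin{lemma}\label{law}
There is $M_0\ge2$ with the following property. If $z\in\cB$ and $M=M(z)\ge M_0$, there is a random variable $\Lambda>0$ such that
\begin{equation}
\E e^\Lambda\le CM,\qquad y|S(z)|+|Y(z)-M|\le C\Lambda .
\label{locallaw}
\end{equation}
For $z=z_0=\frac12+i$ one also has $|\int\phi\,d\xi|\le C\Lambda\|\phi\|_{C^3}$ for all $\phi\in C^3_c(-3,3)$.
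\end{lemma}

In particular $\E\Lambda^k\le C_k\ln^kM$ for every $k$. Note that $M(z_0)$ is comparable to $N$.

\begin{proof}
Introduce the weighted Lagrange polynomials
\[
L_j(\zeta)=e^{V(x_j)-U(\zeta)}\prod_{i\ne j}\frac{|\zeta-x_i|}{|x_j-x_i|}.
\]
Put $p=\gamma+4$ and $a(x)=(y/|x-z|)^p$. Then $a\le1$ and $\int a|x|^\gamma dx\le Cy$. Moving $x_j$ to a point $x\in E$ multiplies the joint density by $L_j(x)^\beta|x/x_j|^\gamma$, up to the bounded factor due to $f$. Exchanging the integration variables $x$ and $x_j$, we find that
\[
Z=\frac1y\sum_ja(x_j)\int_E\kappa_z(x)|x|^\gamma L_j(x)^\beta dx
\qquad\text{satisfies}\qquad\E Z\le C\,\E Y .
\]
Set $\Lambda=\ln(2+M+Y+Z)$.

\emph{Upper bound for every $L_j$.} Let $\Omega_z$ be harmonic measure at $z$ for the complement of $E$ in the Riemann sphere, and let $d(x)=\operatorname{dist}(x,\{0,\pm1\})$. The measure $\Omega_z$ is obtained from $P_zdx$ by sweeping onto $E$ the part outside $E$, where $P_z\le CyP_i$. Hence $d\Omega_z\le CP_z\,d^{-1/2}dx$ on $E$.

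The function $\ln^+L_j$ is continuous, and it is subharmonic off $E$, infinity included. On $E$ we have $\beta\ln^+L_j\le\ln(1+d^pL_j^\beta)+p\ln(1/d)$ and $d^{p-1/2}\le|x|^{2+\gamma}$. Jensen's inequality gives
\begin{equation}
P_z[\ln^+L_j]\le\int\ln^+L_j\,d\Omega_z\le C+\frac1\beta\ln\frac{1+Z}{a(x_j)} .
\label{up}
\end{equation}

\emph{Lower bound for one $L_j$.} The Appendix provides a polynomial $\Pi\ne0$ of degree less than $n$ with
\[
|\Pi(x)|e^{-U(x)}\le CM^4\kappa_z(x)a(x)^{1+1/\beta}|\Pi(z)|e^{-U(z)},\qquad x\in\R .
\]
Interpolating $\Pi$ at the levels and using $V\ge U$, we get
\[
1\le CM^4\sum_j\kappa_z(x_j)a(x_j)^{1+1/\beta}L_j(z).
\]
So for some $j$,
\begin{equation}
a(x_j)^{1+1/\beta}L_j(z)\ge(CM^4Y)^{-1}.
\label{low}
\end{equation}

\emph{Conclusion.} Since $\ln L_j(z)=P_z[\ln L_j]$, the bounds (\ref{up}) and (\ref{low}) give $\ln(1/a(x_j))\le C\Lambda$. They then give $P_z[\,|\ln L_j|\,]\le C\Lambda$. The complex gradient $2\partial_\zeta\ln L_j$ equals $-S(\zeta)+1/(x_j-\zeta)$. Differentiating the Poisson integral, we obtain
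\begin{equation}
|S(\zeta)|\le\frac1{\im\zeta}+C\int\frac{|\ln L_j(x)|}{|x-\zeta|^2}\,dx,\qquad\im\zeta>0 .
\label{grad}
\end{equation}
At $\zeta=z$ this gives $y|S(z)|\le C\Lambda$, and (\ref{YM}) gives $|Y-M|\le C\Lambda$. Taking means, $\E Y\le M+C\ln(2+M+C\,\E Y)$. As $\E Y$ is finite, $\E Y\le CM$, and therefore $\E e^\Lambda\le CM$.

For $z=z_0$, Eq.~(\ref{grad}) gives $|S(\zeta)|\le C\Lambda(\im\zeta)^{-2}$ when $|\zeta|\le5$. Let $J(y)=\int\phi(t)S(t+iy)\,dt$. Integration by parts bounds $J$ and its first three derivatives by $C\Lambda y^{-2}\|\phi\|_{C^3}$ for $0<y\le1$. Taylor's formula at $y=1$ then bounds $\im J(0+)=\pi\int\phi\,d\xi$.
\end{proof}

We also need to know that levels rarely leave the band. Let $\nu_1$ be the exact mean density of levels. Let $Q$ be a polynomial of degree $n-1$, put $u=|Q|^\beta e^{-\beta U}$, and let $|x|\ge1+\delta$. Then $d\Omega_x\le C_\delta\,d^{-1/2}ds$, and as above
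\[
\ln u(x)\le\int\ln u\,d\Omega_x\le C_\delta+\ln\int_E|s|^{2+\gamma}u(s)\,ds .
\]
Take the other $n-1$ levels as the zeros of $Q$, exponentiate, and integrate over them. The result is
\[
\nu_1(x)\le C_\delta|x|^\gamma e^{-\beta R(x)}\int_Es^2\nu_1(s)\,ds .
\]
The last integral is at most $C\,\E Y(z_0)\le CN$. By Lemma~\ref{mf}(a), for fixed $\delta>0$ and $k\ge0$ and for large $n$,
\begin{equation}
\E\sum_{|x_i|\ge1+\delta}|x_i|^k\le e^{-cN}.
\label{conf}
\end{equation}

\section{Absence of oscillations on the scale of the level spacing}
\label{s5}

Fix a real polynomial $f$, and let $h$ be the response (\ref{h}) of the truncated ensemble. By Lemma~\ref{inter}, $|h|\le C$. Let
\[
\varep=L/N,
\]
where the constant $L\ge2$ is so large that $M(z)\ge cL\ge M_0$ for all $z\in\cB$ with $y\ge\varepsilon$. Given $A\ge1$, we call $t\in B$ \emph{good} if $\rho(t+i\varepsilon)\le AN$.

\begin{lemma}\label{flat}
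For fixed $L$, $A$ and $r$, we have $\sup_{|x-t|\le r\varepsilon}|h(x)-h(t)|\to0$ uniformly over good $t$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $L$ and $A$, and we may assume $r\ge1$. We work with the perturbed ensemble, which includes the case $f=0$, and put $w_1=x^2\nu_1$. By (\ref{l1}), (\ref{l2}) and (\ref{locallaw}),
\begin{equation}
\E\Big(\int_{|x-t|\le y}x^2dX\Big)^2\le C(y/\varepsilon)^2\qquad(y\ge\varepsilon).
\label{count}
\end{equation}
For $y>1$ we used here that $\int x^2dX\le CY(t+i)$ in the truncated ensemble.

\emph{Step 1: a local shift costs little entropy.} Fix $r_2\ge r$ and let $J=[t-r_2\varepsilon,t+r_2\varepsilon]$. We show that
\begin{equation}
\iint_{J\times J}|w_1(x)-w_1(x')|\,dx\,dx'=o(\varepsilon).
\label{shift}
\end{equation}
Pass to the variables $u_i=1/x_i$, which send the crowded region near the origin far away. Their mean density at $u=1/x$ is $w_1(x)$. Their joint density $p$ is proportional to $\prod_{i<j}|u_i-u_j|^\beta\prod_ie^{-W(u_i)}$, where
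\[
W(u)=\beta V(x)-\big(\beta(n-1)+2+\gamma\big)\ln|x|-f(x).
\]
Near $x=t$ we have $dW/du=-\beta x(q(x)-n)+O(1)$. By (\ref{l2}) and Lemma~\ref{mf}(c), the oscillation of $dW/du$ on $|x-t|\le C'\varepsilon$ is $o(N)$ for every fixed $C'$.

For a large integer $K$ let
\[
\phi(x)=\min\Big\{1,\Big(2-\frac1K\log_2\frac{|x-t|}\varepsilon\Big)_+\Big\},\qquad
T_su=u+s\phi(1/u).
\]
We take $|s|\le Cr_2\varepsilon$, a range that contains all differences $1/x'-1/x$ with $x,x'\in J$. The divided differences of $T_s$ are $1-sD_{ij}$, where $D_{ij}=x_ix_j\Delta\phi(x_i,x_j)$. For large $K$ we have $|sD_{ij}|\le1/2$, and $\phi=1$ on $J$. Then $T_s$ is a bi-Lipschitz bijection, and
\[
p_s(u_1,\dots,u_n)=p(T_su_1,\dots,T_su_n)\prod_iT_s'(u_i)
\]
is a probability density. The sum of the two relative entropies $\E\ln(p/p_{\pm s})$ is the mean of
\begin{equation}
-\beta\sum_{i<j}\ln(1-s^2D_{ij}^2)-\sum_i\ln(1-s^2D_{ii}^2)
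+\sum_i\big(W(T_su_i)+W(T_{-s}u_i)-2W(u_i)\big).
\label{ent}
\end{equation}
By (\ref{count}), the last sum has mean at most $|s|\,o(N)\,\E X(\operatorname{supp}\phi)=o(1)$ for fixed $K$.

For the first two sums use the shells $A_0=\{|x-t|\le\varepsilon\}$ and $A_k=\{2^{k-1}<|x-t|/\varepsilon\le2^k\}$. If $x\in A_k$, $x'\in A_l$ and $k\le l$, then
\[
|\Delta\phi(x,x')|\le\frac{C(1+l-k)}{K2^l\varepsilon},
\]
and $\Delta\phi=0$ when $k>2K$. By (\ref{count}) and the Cauchy--Schwarz inequality, the mean of these sums is at most
\[
Cs^2\,\E\iint(\Delta\phi)^2x^2x'^2dX\,dX
\le\frac{Cr_2^2}{K^2}\sum_{k\le2K}\sum_{l\ge k}(1+l-k)^22^{k-l}\le\frac{Cr_2^2}K .
\]
Both relative entropies are nonnegative, so Pinsker's inequality gives $\|p-p_s\|_1^2\le Cr_2^2/K+o(1)$.

Under $p$ and under $p_s$ the second moment of $X(J)$ is at most $Cr_2^2$. Under $p_s$ the mean density at $u=1/x$, $x\in J$, is $w_1(1/(u+s))$. Applying Cauchy--Schwarz to linear statistics of functions bounded by $1$ and supported in $J$, we get
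\[
\int_J\Big|w_1\Big(\frac1{1/x+s}\Big)-w_1(x)\Big|dx\le Cr_2\|p-p_s\|_1^{1/2}.
\]
Let $n\to\infty$ and then $K\to\infty$. The left side tends to zero uniformly in $s$, and integration over $s$ gives (\ref{shift}).

\emph{Step 2: the constant value does not feel $f$.} Fix $r_1\ge2$, put $\eta=r_1\varepsilon$, and let
\[
\bar w=P_{t+i\eta}[w_1]=\frac{\E Y(t+i\eta)}{\pi\eta}.
\]
Then
\[
\int_{|x-t|\le r\varepsilon}|w_1-\bar w|\,dx
\le\int_{|x-t|\le r\varepsilon}\int P_{t+i\eta}(x')|w_1(x)-w_1(x')|\,dx'dx .
\]
The part with $x'\in J$ is $o(1)$ by (\ref{shift}). The rest is at most $Crr_1/r_2$ by (\ref{count}). Since $r_2$ is arbitrary, the left side tends to zero.

By Lemma~\ref{law}, $\bar w$ differs from $M(t+i\eta)/(\pi\eta)$ by at most $C\eta^{-1}\ln r_1$, with or without the perturbation. The difference of the two functions $w_1$ is $-x^2h'$. Hence
\[
\limsup_{n\to\infty}\ \sup_{t\ \rm good}\int_{|x-t|\le r\varepsilon}|h'|\,dx\le Cr\,\frac{\ln r_1}{r_1}.
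\]
Now let $r_1\to\infty$.
\end{proof}

\section{Linear response and universal smoothed correlations}
\label{s6}

We keep $f$, $h$ and $\varepsilon=L/N$ as in Section~\ref{s5}, and write $[\,\cdot\,]=\E^f(\cdot)-\E(\cdot)$ for the truncated ensemble. Thus $[\int\phi\,dX]=\int h\phi'\,dx$. In this section the constants $C$ do not depend on $L$ or $A$.

\subsection{Equation for the response}

\begin{lemma}\label{resp}
Let $g$ be smooth with compact support in the bulk, and let $G(x)={\cal P}\!\int g(t)\,dt/(x-t)$. Then
\begin{equation}
\beta\int hG'\,dx\longrightarrow\int gf'\,dx .
\label{respeq}
\end{equation}
\end{lemma}

\begin{proof}
Choose $B\supset\operatorname{supp}g$ and define
\[
\Psi(t)=\frac{g(t)}{\rho(t+i\varepsilon)},\qquad
\psi_0(x)=\int\Psi(t)P_{t+i\varepsilon}(x)\,dt,\qquad\psi=x^2\chi\psi_0 .
\]
Lemma~\ref{loc} gives
\begin{equation}
|\Psi|\le C/N,\qquad\|\Psi'\|_{L^2}\le C/(N\sqrt\varepsilon).
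\label{Psi}
\end{equation}
On the set of $t$ that are not good, both bounds improve by a factor $1/A$.

Integration by parts against the vector field $\sum_i\psi(x_i)\partial_i$ gives the loop equation
\[
\beta\,\E^f\Big(\int\psi V'dX-\frac12\iint\Delta\psi\,dX\,dX\Big)
=\E^f\int\Big(\big(1-\tfrac\beta2\big)\psi'+\frac{\gamma\psi}x+\psi f'\Big)dX .
\]
Insert $X=\nu+\xi$ and subtract the same equation with $f=0$. This yields
\begin{equation}
\beta\Big[\int\Xi\,dX\Big]
=\Big[\frac\beta2\iint\Delta\psi\,d\xi\,d\xi+\big(1-\tfrac\beta2\big)\int\psi'dX\Big]
+\gamma\int h\,(\psi/x)'dx+\E^f\int\psi f'dX,
\label{loop}
\end{equation}
where, almost everywhere,
\[
\Xi(x)=\psi(x)V'(x)-\int\Delta\psi(x,s)\,d\nu(s)
={\cal P}\!\!\int\frac{\psi_0(s)\chi(s)w(s)}{x-s}\,ds .
\]
The term with $\gamma$ is $O(N^{-1}\varepsilon^{-1/2})=o(1)$ by (\ref{Psi}). We treat the other terms in turn.

\emph{The source term.} For $t\in\operatorname{supp}g$ and $x\in I$ we have $\chi(x)f'(x)=f'(t)+O(|x-t|)$. Since $\E^f\int x^2dX\le CN$, Eqs.~(\ref{l1}) and (\ref{locallaw}) give
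\begin{equation}
\E^f\!\int\psi f'dX
=\int\Psi f'\,\frac{\E^fY(t+i\varepsilon)}{\pi\varepsilon}\,dt+O\Big(\varepsilon\ln\frac1\varepsilon\Big)
=\int gf'dt+O\Big(\frac{\ln L}L\Big)+o(1).
\label{t1}
\end{equation}

\emph{The first bracket on the right of (\ref{loop}).} On $[-3,3]$ the function $x^2\psi_0-\psi$ and each of its derivatives are $O(\varepsilon/N)$. Apply the last assertion of Lemma~\ref{law} in each variable. It shows that replacing $\psi$ by $x^2\psi_0$ changes the bracket by $O(\varepsilon N^{-1}\ln^2N)=o(1)$. After this replacement the bracket equals
\[
-\frac1\pi\im\int\Psi(t)H(t+i\varepsilon)\,dt,\qquad
H(z)=z^2\Big(\frac\beta2[S(z)^2]+\big(1-\tfrac\beta2\big)[S'(z)]\Big).
\]
The function $H$ is analytic. By Lemma~\ref{law} and $|h|\le C$, for $z\in\cB$ with $y\ge\varepsilon$,
\[
|H(z)|\le Cy^{-2}\ln^2M(z)\le Cy^{-2}\,\frac{\rho(z)}N\ln^2(2+Ny).
\]
Extend $\Psi$ to $\Psi(t,y)=g(t)\chi_1(y)/\rho(t+iy)$, where $\chi_1$ is smooth, equals $1$ for $y\le1/2$, and vanishes near $y=1$. The function $J(y)=\int\Psi(t,y)H(t+iy)\,dt$ satisfies
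\[
J''(y)=\int H\,(\partial_y-i\partial_t)^2\Psi\,dt,\qquad
J(\varepsilon)=\int_\varepsilon^1(y-\varepsilon)J''(y)\,dy .
\]
The second derivatives of $\Psi$ are at most $C(\rho^{-1}+|m''|\rho^{-2}+|m'|^2\rho^{-3})$. Using $\rho\ge cN$ and (\ref{l3}), we obtain
\begin{equation}
|J(\varepsilon)|\le C\int_\varepsilon^1\frac{\ln^2(2+Ny)}{Ny^2}\,dy\le C\,\frac{\ln^2L}L .
\label{t2}
\end{equation}

\emph{The left side of (\ref{loop}).} Let $z=t+i\varepsilon$. Partial fractions give
\[
{\cal P}\!\!\int\frac{\chi(s)w(s)\,ds}{(x-s)(s-z)}=\frac{v(x)+m(z)}{x-z}.
\]
Take imaginary parts and integrate against $\Psi(t)\,dt/\pi$. Since $\Psi\im m=\pi g$, we find $\Xi=G_\varepsilon+e$, where
\[
G_\varepsilon(x)=\int g(t)\re\frac1{x-z}\,dt,\qquad
e(x)=\int\Psi(t)P_z(x)\big(v(x)-P_z[v]\big)dt .
\]
Here $G_\varepsilon'\to G'$ uniformly. The function $e$ carries all the roughness of $V$, and we claim that $[\int e\,dX]\to0$.

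Put $\Gamma(t)=P_z[vh]-P_z[v]P_z[h]$. Then
\[
\Gamma'(t)=P_z[vh']-P_z[v]P_z[h']+\int P_z(x)\big(h(x)-P_z[h]\big)dv(x).
\]
Since $[\int e\,dX]=-\int eh'dx$, it follows that
\begin{equation}
\Big[\int e\,dX\Big]=\int\Psi'\Gamma\,dt
+\int\Psi(t)\int P_z(x)\big(h(x)-P_z[h]\big)dv(x)\,dt .
\label{rough}
\end{equation}
Fix $A$ and $r\ge1$. By Lemma~\ref{flat}, for large $n$ and all good $t$,
\[
|h(x)-P_z[h]|\le C/r+C\,1_{|x-t|>r\varepsilon}.
\]
As $\int|dv|\le CN$, the second term of (\ref{rough}) is at most $C/r+C/A$ in modulus.

For the first term, write $\Gamma(t)=\int c(t,s)\,dv(s)$, where $c(t,s)$ is the covariance of $1_{(s,\infty)}$ and $h$ under $P_zdx$. We always have $|c(t,s)|\le C\varepsilon/|s-z|$, and for good $t$ we also have $|c(t,s)|\le C/r$. By Minkowski's inequality, the $L^2$ norm of $\Gamma$ is at most $CN\sqrt\varepsilon$ on $B$, and at most $CN\sqrt{\varepsilon/r}$ on the good set. By (\ref{Psi}), the first term of (\ref{rough}) is at most $Cr^{-1/2}+C/A$ in modulus. Since $r$ and $A$ are arbitrary, the claim follows.

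Combining the claim with (\ref{t1}) and (\ref{t2}), we get
\[
\limsup_{n\to\infty}\Big|\beta\int hG'dx-\int gf'dx\Big|\le C\,\frac{\ln^2L}L .
\]
The left side does not involve $L$, so we may let $L\to\infty$.
\end{proof}

\subsection{Solution of the equation}

Let $h_\infty$ be a weak-$*$ limit point of the uniformly bounded functions $h$. By (\ref{conf}) it vanishes outside $E$. Let $|D|$ be the Fourier multiplier $|k|$, so that $G'=\pi|D|g$. Lemma~\ref{resp} says that
\begin{equation}
\beta\pi|D|h_\infty=f'\qquad\text{in the bulk}.
\label{eq}
\end{equation}

This equation has at most one bounded solution that vanishes outside $E$. To see this, let $h_0$ be the difference of two solutions, and extend its Poisson integral evenly to the lower half-plane. The extension is bounded, and its distributional Laplacian is $-2|D|h_0\otimes\delta(y)$. It is therefore harmonic across the bulk. It tends to zero on $\R\setminus E$ and at infinity. The finitely many remaining points $0,\pm1$ do not affect the maximum principle for bounded harmonic functions, so $h_0=0$.

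Parametrize $E$ affinely by $\cos\theta$, $0\le\theta\le\pi$, and write $f=\sum c_k\cos k\theta$ on $E$. The Hilbert transform of $1_E\sin k\theta$ equals $\cos k\theta$ on $E$. Thus the solution of (\ref{eq}) is
\begin{equation}
h_\infty=\frac{1_E}{\beta\pi}\sum_{k\ge1}c_k\sin k\theta,\qquad\text{and}\qquad
\int h_\infty f'dx=\sigma^2(f).
\label{sol}
\end{equation}
In particular the whole sequence $h$ converges, and its limit does not depend on $V$.

\subsection{Gaussian fluctuations}

We now prove Theorem~\ref{main}(a). Let $F=\sum f(x_i)$, and use the subscript $I$ for the truncated ensemble. If $f$ is a polynomial, Eq.~(\ref{sol}) applied to $\lambda f$ gives
\[
\frac d{d\lambda}\ln\E_Ie^{\lambda(F-\E_IF)}=\E_I^{\lambda f}F-\E_IF\longrightarrow\lambda\sigma^2(f).
\]
By Lemma~\ref{inter}(b), the left side is bounded uniformly for bounded $\lambda$. So the Laplace transform of $F-\E_IF$ converges to $\exp(\lambda^2\sigma^2(f)/2)$ for all real $\lambda$. This gives the Gaussian limit and the convergence of the variance.

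Lemma~\ref{inter}(c) now shows that $\sigma^2(f)\le C\int_If'^2$ for polynomials. By Fatou's lemma the same holds whenever $f'\in L^2(I)$. Approximating $f'$ by polynomials in $L^2(I)$ and using Lemma~\ref{inter}(c) again, we obtain both conclusions for all such $f$ in the truncated ensemble.

It remains to remove the truncation. Let $k$ be the number of levels outside $I$ in the full ensemble, and let $x_*$ be their largest modulus, with $x_*=0$ if $k=0$. By (\ref{conf}), $\mathbb P(k>0)\to0$. It therefore suffices to show that
\begin{equation}
\E\big((F-\E_IF)^21_{k>0}\big)\to0 .
\label{out}
\end{equation}
After subtracting a constant from $f$, write $f=f_1-f_2$ on $I$. Here each $f_j$ is nondecreasing, vanishes at the left end of $I$, and has derivative in $L^2(I)$.

Condition on the levels outside $I$. Applying Lemma~\ref{inter}(a) $k$ times, we see that the counting function of the remaining levels lies between $\cN-k$ and $\cN$ in the order $\preceq$, where $\cN$ refers to the truncated $n$-level ensemble. By coupling quantiles, the conditional $L^2$ distance of $\sum_{x_i\in I}f_j(x_i)$ from $\E_I\sum_if_j(x_i)$ is at most $C(1+k)$. The outer levels contribute at most $Ckx_*^l$ to $F$, for some $l\ge1$.

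Hence the left side of (\ref{out}) is at most $C(\E k^4)^{1/2}(\E x_*^{4l})^{1/2}$. Since $k\le CY(z_0)$, Lemma~\ref{law} and (\ref{conf}) bound this by $CN^2e^{-cN}$. Theorem~\ref{main}(a) is proved.

\section{Breakdown of universality for weaker confinement}
\label{s7}

We prove Theorem~\ref{main}(b), returning to the original units. Part (a) shows that (iii) implies (i).

Suppose that (i) holds and (ii) fails. Then $a_n\le ca_{n+1}$ along a subsequence, for some $c\in(0,1)$. Choose a nondecreasing Lipschitz function $f$ with $f=0$ on $(-\infty,c]$, $f=1$ on $[1,\infty)$, and $\sigma(f)>2$. Such a function exists because the series (\ref{sigma}) diverges for a step located inside the band.

Consider $F=\sum_if(x_i/a_{n+1})$ in the ensembles with $n$ and with $n+1$ levels. By Lemma~\ref{inter}(a), the corresponding quantiles of $F$ differ by at most $1$. So do the standard deviations. By (i) for $n+1$ levels, $\liminf\Var_nF>1$.

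On the other hand, along the subsequence the function
\[
\Lip(f)\,(x/a_n-1)_+-f(x/a_{n+1})
\]
is nondecreasing. The FKG inequality therefore gives
\[
\Var_nF\le\Lip(f)^2\,\Var_n\sum_i(x_i/a_n-1)_+ .
\]
By (i) the right side tends to zero, because $(x-1)_+$ vanishes on the band. This contradiction shows that (i) implies (ii).

By (\ref{Nn}), $N_n\ge\frac k2(a_{n-k}/a_n)^2$ for each $k<n$, so (ii) implies (iii). Thus (i), (ii) and (iii) are equivalent.

Finally, Eq.~(\ref{tau}) gives
\[
\pi\frac{\tau(r)}{r^2}\le\frac1r\int_{(0,r)}s\,dq(s)\le\frac{4\pi}{\sqrt3}\,\frac{\tau(2r)}{(2r)^2}.
\]
So (iv) means that $\tau(r)/r^2\to\infty$, which implies (iii). Conversely, $\tau(r)/r^2\ge N_n(a_n/a_{n+1})^2$ for $a_n\le r\le a_{n+1}$. Hence (ii) and (iii) together imply (iv), and the proof is complete.

\section{Models with a hard edge}
\label{s8}

Let $V$ be admissible. Consider the density (\ref{jpd}) on $(0,\infty)^n$ with $V(x)$ replaced by $V(\sqrt x)$. The models with positivity constraint in Ref.~\cite{FKY} have this form, with $\beta=2$ and $\gamma=-1/2$. The band is $(0,b_n)$, where $b_n=a_{2n}^2$.

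\begin{theorem}
For this ensemble, with any $\beta>0$ and $\gamma>-1$, both parts of Theorem~\ref{main} hold after the following changes: $F_n(f)=\sum_if(x_i/b_n)$; $N_n$ is replaced by $N_{2n}$; and the coefficients in (\ref{sigma}) are defined by $f(\frac12(1+\cos\theta))=\sum c_k\cos k\theta$.
\end{theorem}

The corresponding smoothed correlator is
\begin{equation}
\nu_c(x,y)=-\frac1{\beta\pi^2}\,
\frac{b_n(x+y)/2-xy}{(x-y)^2\sqrt{xy(b_n-x)(b_n-y)}} .
\end{equation}

\begin{proof}
Denote by a tilde the rescaled objects of Lemma~\ref{mf} for $2n$ levels on the line, and let $N=N_{2n}$. Let $\nu$ be one half of the image of $\tilde\nu$ under $s\mapsto s^2$. It has mass $n$ and is carried by $E=[0,1]$. For $x>0$, in units of $b_n$,
\[
U(x)=\tilde U(\sqrt x),\qquad R(x)=\tilde R(\sqrt x),\qquad
w(x)=\tfrac12\sqrt x\,\tilde w(\sqrt x),\qquad
q(x)-n=\tfrac12\big(\tilde q(\sqrt x)-2n\big).
\]
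Here $q$ is $x$ times the derivative of the new potential. Moreover $\int x\,d\nu=N/2$.

All assertions of Lemma~\ref{mf} therefore hold on the half-line. Lemma~\ref{loc} and Sections~\ref{s3}--\ref{s6} apply with $E=[0,1]$ and $I=[0,2]$, and they prove part (a).

The argument of Section~\ref{s7} shows that (i) forces $b_{n+1}/b_n\to1$. Since $a_n$ is increasing, this is equivalent to (ii). The implications among (ii), (iii) and (iv) then follow as before.
\end{proof}

\section{Conclusion}
\label{s9}

For even continuous potentials with $xV'(x)$ nondecreasing and unbounded, we have found a necessary and sufficient condition for universality of the smoothed level correlations. The condition is the same for all $\beta>0$, and the same for the associated hard-edge model. It says that adding one level moves the edge of the band by a vanishing fraction of its width. Equivalently, the outer part of the band contains a growing number of levels, however slow that growth may be.

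Two mechanisms explain why so little is needed. Interlacing keeps the response bounded, and a bounded response is determined by its equation in the bulk. No detailed analysis near the origin or the edges is then required. Within the bulk, a local shift of the levels costs almost no entropy, so the response cannot follow irregularities of $V'$ on the scale of the level spacing.

The proof gives no rate of convergence. It locates the mean of a smooth statistic supported in $(-3,3)$ only to within $O(\ln N_n)$ of its mean-field value. It does not identify the fluctuations when condition (\ref{crit}) fails.

\appendix*
\section{A weighted polynomial with a peak at a given point}

We show that for every $k>0$ there are $M_0$ and $C$ with the following property. If $z=t+iy\in\cB$ and $M=M(z)\ge M_0$, then some polynomial $\Pi\ne0$ of degree less than $n$ satisfies
\begin{equation}
|\Pi(x)|e^{-U(x)}\le CM^4x^2\Big(\frac y{|x-z|}\Big)^k|\Pi(z)|e^{-U(z)},\qquad x\in\R .
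\label{peak}
\end{equation}
Section~\ref{s4} uses $k=2+p(1+1/\beta)$. Placing zeros at quantiles of the equilibrium measure is a standard device in weighted approximation \cite{ST}. Below, $U^\theta$ denotes the logarithmic potential of a measure $\theta$, and $r=|x-z|$.

Fix an integer $K\ge k+18$ and let $M_0=4K$. The probability measure $\theta=\kappa_z\nu/M$ has density $\pi yw/M$ with respect to $P_zds$. By (\ref{l1}), this density is bounded in $L^{3/2}(P_zds)$. The functions $\ln(|x-s|/r)$ and $\ln(|z-s|/y)$ of $s$ are bounded in $L^3(P_zds)$, uniformly in $x$ and $z$. H\"older's inequality gives
\begin{equation}
U^\theta(x)-U^\theta(z)=\ln(r/y)+O(1).
\label{A1}
\end{equation}

Since $\kappa_z\le2$, the measure $\nu_*=\nu-K\theta$ is positive, and its mass $n_*=n-K$ is at least $K$. Divide $E$ into $n_*$ consecutive intervals of unit $\nu_*$-mass. Let $\Pi_0$ be the monic polynomial whose zeros are the $n_*-1$ interior division points $t_j$, and put $\Phi=\ln|\Pi_0|-U^{\nu_*}$.

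The distribution functions of $\nu_*$ and of the zeros differ by at most $1$. Hence $|\nabla\Phi(\zeta)|\le\pi/\im\zeta$ in the upper half-plane. Moving from $z$ up to height $r$ and then horizontally, we get
\begin{equation}
|\Phi(x+ir)-\Phi(z)|\le\pi\ln(r/y)+\pi .
\label{A2}
\end{equation}

Next let $x\ne0$ and $\ell(s)=\ln(|x+ir-s|/|x-s|)$. This function is positive and decreases with $|s-x|$. Let $J$ be the division interval that contains $x$ or is nearest to it. On every other interval, $\ell$ is at most its value at the endpoint nearest to $x$, and these endpoints are distinct zeros of $\Pi_0$. By Jensen's inequality,
\begin{equation}
\Phi(x)-\Phi(x+ir)=\int\ell\,d\nu_*-\sum_j\ell(t_j)\le\int_J\ell\,d\nu_*
\le4\ln\int_J\Big(1+\frac r{|x-s|}\Big)^{1/4}d\nu_*(s).
\label{A3}
\end{equation}
Where $|s-x|\ge\min(r,|x|/2)$, the last integrand is at most $C(1+x^{-2})$, because $r\le|x|+2$. On the remaining set, $d\nu_*\le4x^{-2}w\,ds$ and $P_z(s)\ge y/(4\pi r^2)$. By H\"older's inequality and (\ref{l1}), that set contributes at most
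\[
Cx^{-2}r^{1/3}\Big(\frac{r^2}y\Big)^{2/3}\frac My=Cx^{-2}M\Big(\frac ry\Big)^{5/3}.
\]
Since $\pi+20/3<10$, Eqs.~(\ref{A2}) and (\ref{A3}) give
\[
e^{\Phi(x)-\Phi(z)}\le CM^4(1+x^{-2})^4(r/y)^{10}.
\]

Take $\Pi(x)=x^{10}\Pi_0(x)$, which has degree $n-K+9<n$. We have $|z|\ge c$ and $1+|x|\le4r/y$. Together with (\ref{A1}), this gives
\[
\frac{|\Pi(x)|e^{-U(x)}}{|\Pi(z)|e^{-U(z)}}\le CM^4x^2(r/y)^{18-K},
\]
which implies (\ref{peak}).

\end{document}
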